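# A Sharp Cumulant Threshold for Directional Sub-Gamma Scales of Infinitely Divisible Laws with Bounded Jumps

Claude

*Autonomous unpublished manuscript*

## Abstract

The third cumulant bounds from below the smallest right sub-gamma scale compatible with the true variance. We determine how much can be gained from further cumulants or from a sample. For centered infinitely divisible laws with jumps in $[-1,1]$, the information in the first $n+2$ cumulants has a transition at the scale $(1/2+1/\pi)/n$. A scale that exceeds this value by a fixed factor is determined up to an error exponentially small in $n$. Below the threshold, laws with the same cumulants can have scales whose ratio stays away from one, and we find all limits of the rescaled pair. The largest difference is asymptotic to $1/\{n\log(3+2\sqrt2)\}$. For $N$ independent observations with fixed known variance, the same transition occurs with $n=\log N/\log\log N$, and the minimax absolute error is asymptotic to $\log\log N/\{2\log(3+2\sqrt2)\log N\}$. We obtain the corresponding constants for jumps in any interval $[-\rho,1]$. If the jumps are only bounded above by one, no finite list of cumulants reduces the worst-case ambiguity, and the minimax error has order $(\log N)^{-3/4}$.

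## 1. Introduction

Let $X$ be centered and infinitely divisible, with variance $V\in(0,\infty)$. Its optimal right sub-gamma scale $c_+(X)$ is the least $c\ge0$ for which

$$
\log \mathbb E e^{tX}\le \frac{Vt^2}{2(1-ct)},\qquad 0\le t<1/c .
$$

This number is the coefficient of the linear term in the resulting Bernstein deviation bound (Boucheron et al., 2013). The left scale is $c_+(-X)$, so it suffices to treat the right one.

Chen and Wang (2026a) express $c_+$ by a variational formula and deduce the cumulant bound

$$
c_+(X)\ge \frac{\kappa_3(X)}{3V}. \tag{1.1}
$$

Their Skellam examples show that (1.1) can be strict. They also prove that $c_+$ vanishes exactly when there are no positive jumps, and that adding negative jumps cannot increase it. Both they and Chen (2026), who treats spectrally positive laws, stress that the scale depends on the whole moment generating function rather than on finitely many cumulants. We ask for the size of this effect. How far can (1.1) be improved with $n$ cumulants beyond the variance, and can a sample from the law do better?

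Related work relaxes the variance factor (Chen and Wang, 2026b) and treats random vectors (Chen and Wang, 2026c). Liu et al. (2026) study estimation of the sub-Gaussian parameter. They show that uniform consistency fails without restrictions, and obtain nearly matching rates on subclasses. For infinitely divisible laws, Neumann and Reiß (2009) estimate the canonical measure by fitting the empirical characteristic function, and Reiß (2013) studies tests on the Lévy triplet. We know of no earlier minimax rate for recovering $c_+$, either from cumulants or from data.

Our tools come from two other areas. Lower bounds by moment matching were developed by Lepski et al. (1999) and Cai and Low (2011), and the rate $\log\log N/\log N$ is familiar from Gaussian mixtures (Wu and Yang, 2020). The constants come from weighted polynomial approximation (Mhaskar and Saff, 1985; Saff and Totik, 1997). In particular, we use the idea of Buyarov and Rakhmanov (1999) of writing a weighted extremal function as an integral of Green functions. The case needed here is proved directly.

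Suppose that the jumps lie in $[-\rho,1]$, where $0\le\rho<\infty$. The upper endpoint is a normalization. Put

$$
\theta_\rho=\frac1\pi\Bigl\{\sqrt\rho+(1+\rho)\arctan\frac1{\sqrt\rho}\Bigr\},
\qquad\text{so that}\qquad
\theta_0=\frac12,\quad \theta_1=\frac12+\frac1\pi. \tag{1.2}
$$

Consider two such laws whose cumulants agree through order $n+2$. If either scale is at least $u/n$ for a fixed $u>\theta_\rho$, the two scales differ by an amount exponentially small in $n$. In general, the possible finite limits of the two scales, multiplied by $n$, are exactly the pairs $(u,v)$ with

$$
v\le\Phi_\rho(u),\qquad u\le\Phi_\rho(v). \tag{1.3}
$$

The profile $\Phi_\rho$ is given explicitly in (3.4). It satisfies $\Phi_\rho(u)>u$ for $0<u<\theta_\rho$ and $\Phi_\rho(u)=u$ for $u\ge\theta_\rho$. Consequently, the best improvement of (1.1) based on these cumulants has worst-case error asymptotic to $\Delta_\rho/n$, where

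$$
\Delta_\rho=\max_{u\ge0}\{\Phi_\rho(u)-u\},
\qquad
\Delta_\rho=\frac1{\operatorname{arcosh}(1+2/\rho)}\quad\text{if }\rho\ge1. \tag{1.4}
$$

The same obstruction applies to every statistical procedure. With $N$ independent observations and fixed known $V$, we prove that over this class

$$
\inf_{\hat c}\sup_X \mathbb E|\hat c-c_+(X)|\sim\frac{\Delta_\rho}{2}\,\frac{\log\log N}{\log N}.
$$

Uniform estimation with vanishing relative error is possible down to the scale $\theta_\rho\log\log N/\log N$, and for no smaller constant. When the negative jumps are unrestricted, the minimax rate becomes $(\log N)^{-3/4}$.

Section 2 collects elementary estimates, and Section 3 constructs the profile. Section 4 proves stability under cumulant matching. Section 5 gives the examples that make it sharp. Section 6 treats samples, and Section 7 removes the bound on negative jumps.

## 2. The canonical measure and the scale

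Let $a$ be the Gaussian variance of $X$ and $\nu$ its Lévy measure. The normalized canonical measure is the probability measure

$$
\mu=\{a\delta_0+y^2\nu(dy)\}/V .
$$

Every pair $(V,\mu)$ corresponds to exactly one centered infinitely divisible law (Sato, 1999). Write $\mathcal P_\rho$ for the probability measures on $[-\rho,1]$ and $\mathcal P_\infty$ for those on $(-\infty,1]$. The cumulant generating function is

$$
K_\mu(z)=\frac{Vz^2}{2}M_\mu(z),\qquad M_\mu(z)=\int A(zy)\,\mu(dy),
$$

where

$$
A(z)=\frac{2(e^z-1-z)}{z^2}=2\int_0^1(1-r)e^{rz}\,dr .
$$

For $\mu\in\mathcal P_\infty$, the function $K_\mu$ is analytic in the right half-plane and continuous on its closure, with

$$
|K_\mu(z)|\le \tfrac12V|z|^2e^{\operatorname{Re}z},\qquad \operatorname{Re}z\ge0. \tag{2.1}
$$

If $\mu$ has compact support, then $K_\mu$ is entire and $\kappa_{j+2}=V\int y^j\,d\mu$. Thus two laws with equal variance have the same cumulants through order $n+2$ exactly when

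$$
d_n(\mu,\mu'):=\max_{0\le j\le n}\Bigl|\int y^j\,d(\mu-\mu')\Bigr|
$$

vanishes.

The variational formula of Chen and Wang (2026a, Theorem 3.1) states that $c_+(X)$ equals

$$
c(\mu)=\sup_{t>0}\psi_\mu(t),\qquad \psi_\mu(t)=\frac{(1-1/M_\mu(t))_+}{t}. \tag{2.2}
$$

Comparing Taylor coefficients gives $A(t)\le(1-t/3)^{-1}$ on $[0,3)$. Hence $0\le c(\mu)\le1/3$ on $\mathcal P_\infty$. We shall use the entire functions

$$
f_t(z)=\frac{A(tz)-1}{t},\qquad |f_t(z)|\le|z|\,e^{t(\operatorname{Re}z)_+},\qquad t>0. \tag{2.3}
$$

**Lemma 2.1 (Elementary estimates).** *Let $\mu,\mu'\in\mathcal P_\infty$ and $\tau>0$.*

1. *If $\tau\ge3$ and $c(\mu)\le1/\tau$, then $\int e^{\tau y_+}d\mu\le2\tau^3$.*
2. *We have*
$$\bigl|\max\{c(\mu),1/\tau\}-\max\{c(\mu'),1/\tau\}\bigr|\le\sup_{0<t\le\tau}\Bigl|\int f_t\,d(\mu-\mu')\Bigr|.$$
3. *We have $c(\mu)\le\max\{1/\tau,\int_{(0,1]}e^{\tau y}d\mu\}$.*
4. *If $\mu(\{1\})\ge e^{-L}$, then $c(\mu)\ge(1-o(1))/L$ as $L\to\infty$, uniformly in $\mu$.*

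*Proof.* For part 1, put $t=\tau-1$. Then (2.2) gives $M_\mu(t)\le\tau$. For $y\le1$,

$$
e^{\tau y_+}\le e\cdot e^{ty_+}\le e\{1+t+t^2A(ty)/2\}.
$$

Integration gives the bound $e(\tau+\tau^3/2)\le2\tau^3$.

For $t\ge\tau$ we have $\psi_\mu(t)\le1/\tau$. Part 2 follows because $m\mapsto(1-1/m)_+$ is 1-Lipschitz on $(0,\infty)$. Part 3 follows from $\psi_\mu(t)\le(\int f_t\,d\mu)_+$, the bound (2.3), and $f_t\le0$ on $(-\infty,0]$.

For part 4, take $t=L+3\log L$, essentially the test point of Chen and Wang (2026a, Theorem 7.1). Then $t\sim L$ and $M_\mu(t)\ge e^{-L}A(t)\sim2L$. ∎

We also need a standard bound for a complex polynomial $Q(z)=\sum_{j\le n}q_jz^j$:

$$
\sum_{j\le n}|q_j|\le12^n\max_{[0,1]}|Q|. \tag{2.4}
$$

Indeed, Bernstein's lemma (Ransford, 1995) bounds $|Q|$ on the unit circle by $(3+2\sqrt2)^n\max_{[0,1]}|Q|$, and Cauchy's estimate gives (2.4).

## 3. The extremal profile

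In Sections 3–6, $\rho\in[0,\infty)$ is fixed and is often omitted from the notation. For $b\ge0$ with $\rho+b>0$, let $g_b\ge0$ be the Green function of the complement of $[-\rho,b]$ with pole at infinity. Explicitly,

$$
\cosh g_b(z)=\frac{|z+\rho|+|z-b|}{\rho+b}. \tag{3.1}
$$

It vanishes on the interval and is harmonic outside. Formula (3.1) shows that $g_b(z)$ is nonincreasing in $b$ and that $g_b(z)\ge g_b(\operatorname{Re}z)$. For real $x\ge b$,

$$
g_b(x)=\int_b^x\frac{dy}{\sqrt{(y+\rho)(y-b)}}=2\operatorname{artanh}\sqrt{\frac{x-b}{x+\rho}}, \tag{3.2}
$$

which is increasing and concave in $x$.

Define

$$
\vartheta(b)=\frac1\pi\int_0^b\sqrt{\frac{y+\rho}{b-y}}\,dy
=\frac1\pi\Bigl\{\sqrt{\rho b}+(\rho+b)\arctan\sqrt{b/\rho}\Bigr\}, \tag{3.3}
$$

with $\vartheta(b)=b/2$ when $\rho=0$. This is an increasing, locally absolutely continuous bijection of $[0,\infty)$, and $\vartheta(1)$ is the constant $\theta$ of (1.2). Let $s\mapsto b_s$ be its inverse. For $u>0$, set

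$$
W_u(z)=\int_0^ug_{b_s}(z)\,ds
$$

and

$$
\Phi(u)=\frac u{W_u(1)}
=\left\{\frac2u\int_0^{\min(u,\theta)}\operatorname{artanh}\sqrt{\frac{1-b_s}{1+\rho}}\,ds\right\}^{-1}. \tag{3.4}
$$

Put $\Phi(0)=1/\operatorname{arcosh}(1+2/\rho)$, read as zero when $\rho=0$.

**Lemma 3.1 (The weighted Green function).** *Let $u>0$.*

1. *The function $W_u$ is continuous on $\mathbb C$ and harmonic off $[-\rho,b_u]$. It equals $u\log|z|+O(1)$ at infinity, and $W_u(z)\ge W_u(\operatorname{Re}z)$.*
2. *We have $W_u(x)=x_+$ on $[-\rho,b_u]$ and $W_u(x)<x$ for $x>b_u$. The ratio $W_u(x)/x$ is nonincreasing on $(0,\infty)$.*
3. *The profile $\Phi$ is continuous on $[0,\infty)$. It satisfies $\Phi(u)>u$ for $0<u<\theta$ and $\Phi(u)=u$ for $u\ge\theta$.*

*Proof.* By (3.1),

$$
g_b(z)=\log(1+|z|)+O(1+|\log(\rho+b)|),
$$

uniformly for $z\in\mathbb C$ and bounded $b$. At $b=b_s$ the error is integrable in $s$, since $b_s=2s$ when $\rho=0$. Part 1 follows by integration.

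Fubini's theorem and the identity $\int_y^x\{(x-b)(b-y)\}^{-1/2}db=\pi$ give

$$
\int_0^x\frac{\vartheta(b)}{\sqrt{x-b}}\,db=\int_0^x\sqrt{y+\rho}\,dy .
$$

Since $\vartheta(0)=0$, differentiating this convolution yields

$$
\int_0^y\frac{\vartheta'(b)}{\sqrt{y-b}}\,db=\sqrt{y+\rho}
$$

for almost every $y>0$. By (3.2) and Fubini's theorem again,

$$
\int_0^xg_b(x)\vartheta'(b)\,db=x,\qquad x>0.
$$

For $x>0$, the value $W_u(x)$ is the same integral restricted to $b\le\min(x,b_u)$. Also $W_u=0$ on $[-\rho,0]$. This proves the first sentence of part 2.

For $x'>b_u$, the function $x\mapsto W_u(x)-xW_u(x')/x'$ is concave on $[b_u,x']$ and nonnegative at both endpoints. It is therefore nonnegative throughout, which proves the monotonicity of the ratio.

Part 3 follows from part 2 at $x=1$ and from (3.4). Continuity at zero holds because $g_b(1)\to\operatorname{arcosh}(1+2/\rho)$ as $b\downarrow0$. ∎

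In particular, $\Delta_\rho=\max_{u\ge0}\{\Phi(u)-u\}$ is positive and finite.

**Proposition 3.2 (The largest gap).** *If $\rho\ge1$, then $\Delta_\rho=\Phi(0)$.*

*Proof.* Put $G=g_0(1)=1/\Phi(0)$. The function $x^{-2}\operatorname{artanh}x$ is nonincreasing on $(0,1/\sqrt2]$, because $x/(1-x^2)\le2x\le2\operatorname{artanh}x$ there. Hence (3.2) gives $g_b(1)\ge(1-b)G$ for $0\le b\le1$.

The substitution $y=by'$ in (3.3) gives $\vartheta(b)\ge b\theta$ on the same range. Thus $b_s\le s/\theta$ for $s\le\theta$. For $u=x\theta$ with $0<x\le1$, we obtain $W_u(1)\ge Gu(1-x/2)$. Moreover, $1=W_\theta(1)\le G\theta$. Therefore

$$
\Phi(u)\le\frac1{G(1-x/2)}\le\frac{1+x}G\le\frac1G+u .
$$

For $u\ge\theta$ the gap is zero. ∎

## 4. Stability under cumulant matching

We interpolate $f_t$ at the zeros of a nonnegative polynomial. As in Gaussian quadrature, that polynomial controls the error, and its integral is fixed by the moments. A bound on the scale is therefore needed for only one of the two measures.

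**Proposition 4.1 (Interpolation estimate).** *Fix $u>0$. Consider the estimate*

$$
\sup_{0<t\le\lambda\tau}\Bigl|\int f_t\,d(\mu-\mu')\Bigr|\le e^{-\delta n}+C^nd_n(\mu,\mu') \tag{4.1}
$$

*for all $\mu,\mu'\in\mathcal P_\rho$ with $c(\mu)\le1/\tau$.*

1. *If $u\le\theta$ and $0<\lambda<W_u(1)$, it holds for $n\ge n_0$ and $\tau=n/u$.*
2. *If $u>\theta$, there is $\lambda>1$ for which it holds for $n\ge n_0$ and all $\tau\in[3,n/u]$.*

*The positive constants $\delta,C,n_0$ depend only on $\rho,u,\lambda$.*

*Proof.* Put $w=\min(u,\theta)$ and $I=[-\rho,1]$. Let $h,\eta>0$ be constants chosen below, and let $\Gamma$ be the ellipse $\{g_1=h\}$. It surrounds $I$, and its rightmost point is

$$
x_h=1+\tfrac12(1+\rho)(\cosh h-1)=1+O(h^2).
$$

By monotonicity in $b$, the Riemann sum $\Sigma=(w/J)\sum_{j=1}^Jg_{b_{jw/J}}$ satisfies $W_w-W_{w/J}\le\Sigma\le W_w$. Fix $J$ so large that $\Sigma\ge W_w-\eta$ on $\Gamma$.

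Let $T_{k,b}$ be the Chebyshev polynomial of degree $k$, transferred affinely to $[-\rho,b]$. Its zeros lie in that interval, and

$$
\sinh(kg_b(z))\le|T_{k,b}(z)|\le e^{kg_b(z)}.
$$

Define

$$
\Omega=T_{m,1}^2\prod_{j=1}^JT_{k,\,b_{jw/J}}^2,
\qquad
k=\Bigl\lfloor\frac{\tau w}{2J}\Bigr\rfloor,\quad
m=\Bigl\lfloor\frac{n(1-w/u)}2\Bigr\rfloor .
$$

Since $\tau\le n/u$, its degree is at most $n$. All its zeros lie in $I$, and Lemma 3.1 gives

$$
0\le\Omega(y)\le e^{\tau W_w(y)}\le e^{\tau y_+},\qquad y\in I. \tag{4.2}
$$

On $\Gamma$ we have $g_b\ge h$ for $b\le1$. Hence $|T_{k,b}|\ge\frac12(1-e^{-2h})e^{kg_b}$ there, including when $k=0$. Rounding the degrees costs only a constant factor. Together with (2.3), this shows that for $0<t\le\lambda\tau$ and $z\in\Gamma$,

$$
\Bigl|\frac{f_t(z)}{\Omega(z)}\Bigr|\le C_1e^{E(z)},
\qquad
E(z)=\tau\{\lambda(\operatorname{Re}z)_+-W_w(z)+\eta\}-n(1-w/u)h. \tag{4.3}
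$$

Here $C_1$ does not depend on $n,\tau,t$. We now choose the constants so that $E\le-2\delta n$ on $\Gamma$ for some $\delta>0$.

In case 1, take $h$ so small that $W_u(x_h)>\lambda x_h$. If $z\in\Gamma$ and $\operatorname{Re}z>0$, Lemma 3.1 gives

$$
W_u(z)\ge W_u(\operatorname{Re}z)\ge\frac{W_u(x_h)}{x_h}\operatorname{Re}z>\lambda\operatorname{Re}z.
$$

On the rest of $\Gamma$ we have $W_u\ge uh>0$. Let $2\eta$ be the positive minimum of $W_u(z)-\lambda(\operatorname{Re}z)_+$ on $\Gamma$. Then $E\le-\eta n/u$.

In case 2, take $\lambda=1+h^2$ and $\eta=h^2$. Since $W_\theta(z)\ge\min\{(\operatorname{Re}z)_+,1\}$, the expression in braces in (4.3) is at most $\lambda x_h-1+h^2=O(h^2)$. Thus

$$
E\le n\{O(h^2)/u-(1-\theta/u)h\},
$$

and a small fixed $h$ suffices.

Let $Q_t$ interpolate $f_t$ at the zeros of $\Omega$, counted with multiplicity. Then $\deg Q_t<n$, and Hermite's formula reads

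$$
f_t(y)-Q_t(y)=\frac{\Omega(y)}{2\pi i}\int_\Gamma\frac{f_t(z)}{\Omega(z)(z-y)}\,dz .
$$

Consequently $|f_t-Q_t|\le C_2e^{-2\delta n}\Omega$ on $I$, and

$$
\Bigl|\int f_t\,d(\mu-\mu')\Bigr|
\le\Bigl|\int Q_t\,d(\mu-\mu')\Bigr|
+C_2e^{-2\delta n}\Bigl\{2\int\Omega\,d\mu+\Bigl|\int\Omega\,d(\mu-\mu')\Bigr|\Bigr\}.
$$

By (4.2) and Lemma 2.1(1), $\int\Omega\,d\mu\le2(n/u)^3$. The functions $\Omega$ and $f_t$, and hence $Q_t$, are bounded by $e^{O(n)}$ on $I$. By (2.4), the two polynomial integrals against $\mu-\mu'$ are at most $e^{O(n)}d_n(\mu,\mu')$. This proves (4.1). ∎

**Theorem 4.2 (Determination by cumulants).** *Let $0\le\rho<\infty$. The following statements hold uniformly over $\mu,\mu'\in\mathcal P_\rho$.*

1. *For every $u>\theta$ there is $\delta>0$ such that, for all large $n$,*
$$
d_n(\mu,\mu')=0,\quad\max\{c(\mu),c(\mu')\}\ge\frac un
\quad\Longrightarrow\quad|c(\mu)-c(\mu')|\le e^{-\delta n}.
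$$
2. *For every $\varepsilon>0$ there is $\beta>0$ such that, for all large $n$,*
$$
d_n(\mu,\mu')\le\beta^n\quad\Longrightarrow\quad nc(\mu')\le\Phi(nc(\mu))+\varepsilon .
$$

*Proof.* Write $c=c(\mu)$ and $c'=c(\mu')$. For part 1, assume by symmetry that $c\ge c'$. Apply Proposition 4.1(2) with $\tau=1/c$, and Lemma 2.1(2) with $\lambda\tau$ in place of $\tau$. They give

$$
\min\{c-c',\,(1-1/\lambda)c\}\le e^{-\delta n}+C^nd_n(\mu,\mu'). \tag{4.4}
$$

The second entry of the minimum is at least a positive constant times $1/n$. This proves part 1.

If part 2 fails, there is a sequence of violating pairs with $n\to\infty$ and $d_n^{1/n}\to0$. Along it, $C^nd_n=o(1/n)$ for every fixed $C$. Pass to a subsequence on which $nc\to u$ and $nc'\to v$ in $[0,\infty]$.

If $\max(u,v)>\theta$, apply (4.4) with the larger scale first. It gives $n|c-c'|\to0$, which contradicts the violation because $\Phi(x)\ge x$.

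Otherwise $u,v\le\theta$, and it suffices to show $v\le\Phi(u)$. This is immediate for $u=\theta$. If $u<\theta$, choose $u'\in(u,\theta)$ and $0<\lambda<W_{u'}(1)$, so that $\lambda<1$. Proposition 4.1(1) and Lemma 2.1(2) give

$$
nc'\le u'/\lambda+o(1).
$$

Let $\lambda\uparrow W_{u'}(1)$ and then $u'\downarrow u$. ∎

## 5. Hidden jumps and the cumulant phase transition

For the converse, we replace an atom at $1$ by a signed measure with the same moments and a smaller exponential moment.

**Lemma 5.1 (Replacing the largest jump).** *Let $0<u<\theta$ and $n\ge1$. There is a finite signed measure $\sigma$ on $[-\rho,b_u]$ such that*

$$
\int Q\,d\sigma=Q(1)\quad\text{whenever }\deg Q\le n,
\qquad
\int e^{ny_+/u}\,d|\sigma|\le e^{n/\Phi(u)} .
$$

*If $\rho>0$, the same holds for $u=0$, with the weight read as $1$ on $[-\rho,0]$.*

*Proof.* Suppose that $\deg Q\le n$ and $|Q(y)|\le e^{ny_+/u}$ on $[-\rho,b_u]$. By Lemma 3.1, the function $\log|Q|-nW_u/u$ is subharmonic off this interval, bounded above at infinity, and nonpositive on the interval. The maximum principle gives

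$$
|Q(1)|\le e^{nW_u(1)/u}=e^{n/\Phi(u)}.
$$

Thus evaluation at $1$ has norm at most $e^{n/\Phi(u)}$ on the real polynomials of degree at most $n$, for the norm $\max_{[-\rho,b_u]}|Q(y)|e^{-ny_+/u}$. The Hahn–Banach and Riesz representation theorems give $\sigma$. For $u=0$, replace $W_u/u$ by $g_0$. ∎

Let $\sigma=\sigma_+-\sigma_-$ be the Jordan decomposition. For $p,q\ge0$, define

$$
\mu=\alpha\delta_0+p\delta_1+q\sigma_+,
\qquad
\mu'=\alpha\delta_0+(p+q)\delta_1+q\sigma_-, \tag{5.1}
$$

where $\alpha=1-p-q\sigma_+(\mathbb R)$. Since $\mu'-\mu=q(\delta_1-\sigma)$, these are probability measures with $d_n(\mu,\mu')=0$ whenever $\alpha\ge0$.

**Theorem 5.2 (Exact limit region).** *Let $0\le\rho<\infty$ and $u,v\in[0,\infty)$. There are $\mu_n,\mu_n'\in\mathcal P_\rho$ with*

$$
d_n(\mu_n,\mu_n')=0,\qquad nc(\mu_n)\to u,\qquad nc(\mu_n')\to v
$$

*if and only if $v\le\Phi(u)$ and $u\le\Phi(v)$. In that case both measures can be given mass at least $1/2$ at zero. If $u=0$, then $\mu_n$ can also be chosen with no mass on $(0,1]$.*

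*Proof.* Necessity follows from Theorem 4.2(2). For sufficiency, assume by symmetry that $u\le v$.

Suppose first that $u<v<\Phi(u)$. Then $u<\theta$, and $u=0$ forces $\rho>0$, so Lemma 5.1 applies. Use (5.1) with

$$
p=e^{-n/u},\qquad q=e^{-n/v},
$$

where $p=0$ if $u=0$. The quantity

$$
q\int e^{ny_+/u}\,d|\sigma|\le\exp\Bigl\{-n\Bigl(\frac1v-\frac1{\Phi(u)}\Bigr)\Bigr\} \tag{5.2}
$$

is exponentially small. In particular, $\alpha\to1$.

Fix $v'>v$. By (5.2) and $p\le q$, the integral $\int_{(0,1]}e^{ny/v'}d\mu_n'$ is exponentially small. Lemma 2.1(3) gives $nc(\mu_n')\le v'$ for large $n$. Since $\mu_n'(\{1\})\ge q$, Lemma 2.1(4) gives $nc(\mu_n')\ge v-o(1)$. Thus $nc(\mu_n')\to v$.

If $u>0$, the same argument with $u'>u$ and the atom of mass $p$ gives $nc(\mu_n)\to u$. If $u=0$, then $\mu_n$ is supported on $[-\rho,0]$ and $c(\mu_n)=0$.

The case $u=v$ is obtained by taking $q=0$. The case $u<v=\Phi(u)$ follows by a diagonal argument from values $v_i\uparrow v$. ∎

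**Corollary 5.3 (Worst-case ambiguity).** *For $0\le\rho<\infty$,*

$$
\sup\{|c(\mu)-c(\mu')|:\ \mu,\mu'\in\mathcal P_\rho,\ d_n(\mu,\mu')=0\}\sim\frac{\Delta_\rho}n .
$$

*If $\rho\ge1$, this is attained asymptotically by pairs in which one law has no positive jumps.*

*Proof.* The upper bound follows from Theorem 4.2(2) and $\Phi(x)\le x+\Delta_\rho$. For the lower bound, apply Theorem 5.2 at $(u,\Phi(u))$, where $u$ maximizes $\Phi(u)-u$. For $\rho\ge1$, Proposition 3.2 allows $u=0$. ∎

The best lower bound for $c_+$ in terms of $\kappa_2,\dots,\kappa_{n+2}$ is the infimum of $c_+$ over the laws in the class with those cumulants. Its worst-case error is the supremum in Corollary 5.3. The same is true of the best upper bound. Table 1 lists two cases with closed forms.

**Table 1.** Threshold and ambiguity constants.

| Jumps in | $\theta_\rho$ | $\Delta_\rho$ |
|---|---|---|
| $[-1,1]$ | $1/2+1/\pi\approx0.818$ | $1/\log(3+2\sqrt2)\approx0.567$ |
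| $[-3,1]$ | $2/3+\sqrt3/\pi\approx1.218$ | $1/\log3\approx0.910$ |

## 6. Exact minimax asymptotics

Fix $V>0$. Let $\mathbb P_\mu$ be the centered law with variance $V$ and normalized canonical measure $\mu$, and let $\phi_\mu(s)=e^{K_\mu(is)}$. We observe $N$ independent variables with this law. Write $\hat\phi$ for their empirical characteristic function and $\|\cdot\|_S$ for the supremum norm on $[-S,S]$.

**Lemma 6.1 (Fourier estimates).** *For $\mu,\mu'\in\mathcal P_\infty$ and $S>0$,*

$$
\mathbb E_\mu\|\hat\phi-\phi_\mu\|_S^2\le VS^2/N .
$$

*If $\beta=e^{VS^2/2}\|\phi_\mu-\phi_{\mu'}\|_S\le1/2$, then $|K_\mu(is)-K_{\mu'}(is)|\le2\beta$ for $|s|\le S$.*

*Proof.* By conjugate symmetry, $\|\hat\phi-\phi_\mu\|_S\le\int_0^S|\hat\phi'-\phi_\mu'|\,ds$. The integrand has second moment at most $V/N$, which gives the first claim.

By (2.1), $|\phi_{\mu'}(s)|\ge e^{-Vs^2/2}$, so $|\phi_\mu/\phi_{\mu'}-1|\le\beta$ on $[-S,S]$. The function $K_\mu(is)-K_{\mu'}(is)$ is a continuous logarithm of this ratio and vanishes at zero. It is therefore the principal logarithm, whose modulus is at most $2\beta$. ∎

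The next lemma adapts the Hermite expansion used for Gaussian mixtures by Cai and Low (2011). Here the law depends nonlinearly on $\mu$, so we apply the expansion along a path.

**Lemma 6.2 (Indistinguishable samples).** *Let $\mu,\mu'$ be probability measures on $[-R,R]$, where $R\ge1$, each with mass at least $1/2$ at zero. If $d_n(\mu,\mu')=0$ and $\zeta=2eR^2/(Vn)\le1/2$, then*

$$
d_{\mathrm{TV}}(\mathbb P_\mu^{\otimes N},\mathbb P_{\mu'}^{\otimes N})^2\le NV^2\zeta^n .
$$

*Proof.* Let $\gamma$ be the centered normal density with variance $V/2$, and put $\mu_r=(1-r)\mu+r\mu'$. Because of the atom at zero, $\mathbb P_{\mu_r}$ has a positive density $p_r=\gamma*\Pi_r$ for some probability measure $\Pi_r$.

The derivatives $\gamma^{(j)}$ are orthogonal in $L^2(dx/\gamma)$, with squared norms $j!(2/V)^j$. Let $\kappa_j,\kappa_j'$ be the cumulants of the two laws, and set

$$
\xi=\sum_{j>n+2}\frac{(-1)^j(\kappa_j'-\kappa_j)}{j!}\,\gamma^{(j)} .
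$$

Using $|\kappa_j'-\kappa_j|\le2VR^j$ and $j!\ge(n/e)^j$ for $j>n$, we find

$$
\int\frac{\xi^2}\gamma=\sum_{j>n+2}\frac{(\kappa_j'-\kappa_j)^2}{j!}\Bigl(\frac2V\Bigr)^j
\le4V^2\sum_{j>n}\zeta^j\le4V^2\zeta^n .
$$

The series for $\xi$ therefore also converges in $L^1$. Its Fourier transform is $\{K_{\mu'}(is)-K_\mu(is)\}e^{-Vs^2/4}$.

Since $K_{\mu_r}$ is affine in $r$, the derivative $\partial_r\phi_{\mu_r}$ is the Fourier transform of $\xi*\Pi_r$. Its modulus is at most $Vs^2e^{-Vs^2/4}$, so Fourier inversion gives $\partial_rp_r=\xi*\Pi_r$. The Cauchy–Schwarz inequality gives $(\partial_rp_r)^2/p_r\le(\xi^2/\gamma)*\Pi_r$. Hence

$$
\int(\sqrt{p_1}-\sqrt{p_0})^2\,dx\le\frac14\int_0^1\!\!\int\frac{(\partial_rp_r)^2}{p_r}\,dx\,dr\le V^2\zeta^n .
$$

This squared Hellinger distance is subadditive over products and dominates the squared total variation distance. ∎

Put $r_N=\log\log N/\log N$.

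**Theorem 6.3 (Sharp estimation of the scale).** *Fix $V>0$ and $0\le\rho<\infty$, both known, and let $N\to\infty$.*

1. *There are statistics $\bar c_N$ and numbers $\varepsilon_N\to0$ such that*
$$
c(\mu)\le\bar c_N\le r_N\{\Phi(c(\mu)/r_N)+\varepsilon_N\}
$$
*with probability tending to one, uniformly over $\mu\in\mathcal P_\rho$.*
2. *If $(u,v)$ satisfies (1.3), there are $\mu_N,\mu_N'\in\mathcal P_\rho$ with $c(\mu_N)/r_N\to u$ and $c(\mu_N')/r_N\to v$, such that*
$$
d_{\mathrm{TV}}(\mathbb P_{\mu_N}^{\otimes N},\mathbb P_{\mu_N'}^{\otimes N})\to0 .
$$
3. *The minimax risk satisfies*
$$
\inf_{\hat c}\sup_{\mu\in\mathcal P_\rho}\mathbb E_\mu|\hat c-c(\mu)|\sim\tfrac12\Delta_\rho\,r_N .
$$
4. *Let $u>0$. Estimators with $\hat c/c(\mu)\to1$ in probability, uniformly over $\{\mu\in\mathcal P_\rho:c(\mu)\ge ur_N\}$, exist if and only if $u\ge\theta_\rho$.*

*Proof.* Let $k$ be the largest integer with $k^k\le N$. Then $k\sim1/r_N$. Define

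$$
\mathcal C=\{\mu\in\mathcal P_\rho:\ \|\hat\phi-\phi_\mu\|_{\sqrt k}<e^k/\sqrt N\}.
$$

By Lemma 6.1, this set misses the true measure with probability at most $Vke^{-2k}=o(r_N)$. Let $\underline c_N$ and $\bar c_N$ be the infimum and supremum of $c$ on $\mathcal C$, both zero if $\mathcal C$ is empty. They are measurable, because for each $\mu$ the condition $\mu\in\mathcal C$ defines an open set of samples.

Take any $\mu,\mu'\in\mathcal C$. By Lemma 6.1, the function

$$
K_\mu(i\sqrt k\,x)-K_{\mu'}(i\sqrt k\,x)
=V\sum_{j\ge3}\frac{(i\sqrt k\,x)^j}{j!}\int y^{j-2}\,d(\mu-\mu')
$$

has modulus at most $e^{O(k)}k^{-k/2}$ for $0\le x\le1$. With $R=\max(1,\rho)$, the terms with $j>k$ contribute at most

$$
2V\frac{(R\sqrt k)^k}{k!}\,e^{R\sqrt k}=e^{O(k)}k^{-k/2}.
$$

Apply (2.4) to the remaining polynomial and use $j!\le k^j$. This gives

$$
\Bigl|\int y^{j-2}\,d(\mu-\mu')\Bigr|\le e^{O(k)}k^{-(k-j)/2},\qquad 3\le j\le k .
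$$

For $n=k-2-\lceil k/\sqrt{\log k}\rceil$, we therefore have $nr_N\to1$ and $d_n(\mu,\mu')^{1/n}\to0$, uniformly over the sample and the pair. Theorem 4.2(2) yields

$$
c(\mu')\le c(\mu)+\frac{\Phi(nc(\mu))-nc(\mu)+o(1)}n,\qquad\mu,\mu'\in\mathcal C. \tag{6.1}
$$

The function $\Phi(x)-x$ is continuous and vanishes for $x\ge\theta$. We may thus replace $n$ by $1/r_N$ in (6.1), uniformly in $\mu$. This proves part 1.

For part 2, take the pair from Theorem 5.2 with $n=k+1+\lceil k/\sqrt{\log k}\rceil$. Again $nr_N\to1$. Since $N<(k+1)^{k+1}$, Lemma 6.2 bounds the squared total variation distance by

$$
e^{O(k)}(k+1)^{k+1-n}\le\exp\{O(k)-k\sqrt{\log k}\}\to0 .
$$

For part 3, (6.1) gives $\bar c_N-\underline c_N\le(\Delta_\rho+o(1))r_N$. The midpoint has at most half this error when $\mathcal C$ contains the true measure, and error at most $1/3$ otherwise. This proves the upper bound. Conversely, the triangle inequality shows that every estimator satisfies

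$$
\mathbb E_\mu|\hat c-c(\mu)|+\mathbb E_{\mu'}|\hat c-c(\mu')|
\ge|c(\mu)-c(\mu')|\,\{1-d_{\mathrm{TV}}(\mathbb P_\mu^{\otimes N},\mathbb P_{\mu'}^{\otimes N})\}. \tag{6.2}
$$

Apply part 2 with $v=\Phi(u)=u+\Delta_\rho$.

For part 4, use $\bar c_N$ when $u\ge\theta$. If $u<\theta$, choose $u'\in(u,\theta)$ and apply part 2 to $(u',\Phi(u'))$. Both laws eventually belong to the class, and the ratio of their scales tends to $\Phi(u')/u'>1$. An estimator with vanishing relative error would distinguish them, which is impossible. ∎

**Remark 6.4.** Positive jumps of size one and intensity $1/N$ may be absent from a sample, but they produce a scale of order only $1/\log N$. The jumps hidden here are much more frequent. If $\rho>0$ and $u=0<v<\Phi(0)$, the second law in (5.1) generates $NVq=N^{1-o(1)}$ jumps of size one on average in the whole sample. It still cannot be distinguished from a law with no positive jumps.

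## 7. Unbounded opposite jumps

The constant $\Delta_\rho$ grows like $\sqrt\rho/2$. Removing the bound on negative jumps changes both rates, although the range $0\le c\le1/3$ stays the same.

**Theorem 7.1 (Jumps bounded only from above).**

1. *For every $n\ge1$ and $\varepsilon>0$, there are compactly supported $\mu,\mu'\in\mathcal P_\infty$ with $d_n(\mu,\mu')=0$, $c(\mu)=0$ and $c(\mu')>1/3-\varepsilon$.*
2. *For fixed known $V>0$, as $N\to\infty$,*
$$
\inf_{\hat c}\sup_{\mu\in\mathcal P_\infty}\mathbb E_\mu|\hat c-c(\mu)|\asymp(\log N)^{-3/4},
$$
*with constants depending only on $V$.*

*Proof.* Let $\sigma$ be the measure of Lemma 5.1 for $u=0$ and a finite $\rho>0$. Its total variation is at most $e^{nG}$, where

$$
G=\operatorname{arcosh}(1+2/\rho)\sim2/\sqrt\rho\qquad(\rho\to\infty).
$$

For part 1, put $s=\sigma_+(\mathbb R)\in[1,e^{nG}]$, and take $\mu=\sigma_+/s$ and $\mu'=(\delta_1+\sigma_-)/s$. Then $d_n(\mu,\mu')=0$ and $c(\mu)=0$, while

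$$
c(\mu')\ge\frac{1-s/A(t)}t\qquad\text{for every }t>0.
$$

Let $\rho\to\infty$, so that $s\to1$, and then let $t\downarrow0$.

For the lower bound in part 2, take $n=\lceil\log N\rceil$ and $\rho=\{Vn/(2e^3)\}^{1/2}$. Then $nG\asymp(\log N)^{3/4}$. Use (5.1) with $p=0$ and $q=e^{-nG}/2$, so that $\alpha\ge1/2$. We have $c(\mu)=0$, and Lemma 2.1(4) gives $c(\mu')\ge(1-o(1))/(nG)$. Lemma 6.2 with $R=\rho$ bounds the squared total variation distance by $NV^2e^{-2n}\to0$. Now apply (6.2).

For the upper bound, set

$$
L=\log N,\qquad S=\sqrt{L/(4V)},\qquad\tau=\sqrt{LS}/4\asymp L^{3/4},
$$

and let

$$
\mathcal C=\{\mu\in\mathcal P_\infty:\|\hat\phi-\phi_\mu\|_S<N^{-3/8}\}.
$$

By Lemma 6.1, this set misses the true measure with probability at most $LN^{-1/4}$. As in Theorem 6.3, it suffices to show that $c$ varies by $O(1/\tau)$ on $\mathcal C$.

Take $\mu,\mu'\in\mathcal C$ and put

$$
F(z)=\frac{\{K_\mu(z)-K_{\mu'}(z)\}e^{-z}}{(V+4)(1+z)^2}.
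$$

By (2.1), $|F|\le1$ on the closed right half-plane. Lemma 6.1 gives $|F(is)|\le e^{-L/4}$ for $|s|\le S$ and large $N$. The harmonic measure of this segment at $t>0$ is $(2/\pi)\arctan(S/t)$. Once $\tau\ge S$, it is at least $S/(2\tau)$ for all $t\le\tau$. The two-constants theorem (Ransford, 1995) therefore gives

$$
|F(t)|\le e^{-LS/(8\tau)}=e^{-2\tau},\qquad0<t\le\tau .
$$

It follows that

$$
|\psi_\mu(t)-\psi_{\mu'}(t)|\le\frac{2|K_\mu(t)-K_{\mu'}(t)|}{Vt^3}=O(\tau^5e^{-\tau}),
\qquad 1/\tau\le t\le\tau. \tag{7.1}
$$

For $t\ge\tau$ we have $\psi_\mu(t)\le1/\tau$. For $t\le t_0=1/\tau$, convexity of $M_\mu$ gives

$$
\psi_\mu(t)\le\frac{(M_\mu(t)-1)_+}t\le\frac{(M_\mu(t_0)-1)_+}{t_0}
\le e^{t_0}\psi_\mu(t_0)\le\psi_\mu(t_0)+\frac1\tau ,
$$

where the last step uses $\psi_\mu\le1/3$ and $\tau\ge1$. Restricting the supremum in (2.2) to $[1/\tau,\tau]$ thus changes it by at most $1/\tau$. Together with (7.1), this gives $|c(\mu)-c(\mu')|\le2/\tau$ for large $N$. ∎

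## 8. Discussion

For jumps in $[-\rho,1]$, recovering a small right scale $c$ with vanishing relative error takes asymptotically $\theta_\rho/c$ cumulants in the worst case. With fewer, a rare jump of maximal size can be exchanged for a perturbation of the other jumps that leaves all those cumulants unchanged. The profile $\Phi_\rho$ gives the largest effect of this exchange. For fixed variance, it also describes the best worst-case upper confidence bound available from a sample.

Negative jumps play two different roles. Adding them never increases the right scale, as Chen and Wang (2026a) proved. Allowing them makes that scale harder to determine. The threshold constant rises from $1/2$ for spectrally positive laws to $1/2+1/\pi$ for jumps in $[-1,1]$, and it diverges as the lower bound on the jumps is removed.

We have not optimized the exponent $\delta$ in Theorem 4.2 or determined the width of the transition window. The constant $\Delta_\rho$ is evaluated in closed form only for $\rho\ge1$, and Theorem 7.1(2) gives the order of the risk without its constant. The statistical results keep $V$ fixed, so they do not cover high-frequency observation of a Lévy process.
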